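\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,parskip}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Identification\\ in Dynamic Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the spectral identification theorem of \citet{V}. With the
persistence parameter and the Jacobian $D$ of the nonlinearity given, we show
in a few lines that observationally equivalent interaction matrices satisfy
$(\tilde A-A)D\Omega=0$, where $\Omega$ is the shock covariance. When the
shock variances are positive, this proves the theorem without either of its
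eigenvalue hypotheses, and it identifies the whole matrix.

If zero variances are allowed, the theorem as printed is false. Under its
hypotheses, its conclusion holds exactly when the state covariance is
nonsingular. The same method applies to the nonlinear model without
linearization.
\end{abstract}

\section{Introduction}

Firms, banks and households transmit shocks to one another along links that
the econometrician often cannot see. Whether outcomes alone reveal those
links is a basic question about models of interaction \citep{dPRS}.

\citet{V} poses this question for a nonlinear dynamic system with an unknown
interaction matrix $A$. The main result there, Theorem 4.2, states that the
eigenvalues of $A$ are identified under four conditions, two of which require
distinct eigenvalues. Its companion, Theorem 4.3, states that $A$ is
identified up to similarity. The printed arguments are brief but not valid.
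The first takes the spectrum of the state covariance to determine that of the
transition matrix. The second takes similar matrices to generate the same
process. Section 4 below shows that both steps fail.

The closest valid arguments come from time series analysis and system
identification. The Yule--Walker equations determine a vector autoregression
with nonsingular shock covariance \citep{Lut}. With singular shocks they may
have many solutions \citep{CADF}, all representing the same linear projection
\citep[Section 3]{FB}. For nonlinear networks of differential equations,
\citet{AMLBL} describe indistinguishable matrices through the kernel of a Gram
matrix. They show that recovering a property of the network generically
requires data as informative as recovering the network itself. We use both
ideas, uniqueness of the projection and the Gram matrix criterion, and claim
neither as new.

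Our first contribution is a short proof. Equivalent models make the same
forecast, and correlating that forecast with the previous shock gives
$(\tilde A-A)D\Omega=0$. This uses no spectral decomposition, stationarity,
state covariance or Lyapunov equation. It is a streamlining of the
Yule--Walker argument, which is itself short, so the gain over that argument
is modest.

Our second contribution is to find the exact range of the theorem. Read
literally, it admits a counterexample, so no proof can cover its full wording.
We prove it for every nonsingular state covariance and refute it for every
singular one.

Our third contribution is to carry the proof over to the nonlinear model,
which \citet{V} analyzes through a linear approximation.

Section 2 sets out the model and Section 3 describes observational
equivalence. Section 4 proves the identification theorem and determines its
limits. Section 5 treats the nonlinear case, and Section 6 concludes. No
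result of \citet{V} is used in any proof.

\section{Nonlinear Network Model}

\subsection{Setup}

The observed state $z_t\in\mathbb R^n$ follows
\begin{equation}\label{eq:model}
z_{t+1}=(1-\delta)z_t+Ag(z_t)+\varepsilon_t,\qquad t=0,1,2,\dots,
\end{equation}
where $A$ is an unknown real $n\times n$ matrix. The map
$g(z)=(g_1(z_1),\dots,g_n(z_n))'$ acts componentwise and is continuously
differentiable and Lipschitz. A prime denotes transposition. This is equation
(4.1) of \citet{V}, with $g=f(\cdot,\theta)$.

\subsection{Local representation}

Let $D$ be the Jacobian of $g$ at a stationary point $z^*$, written $D_f$ in
\citet{V}. It is diagonal. The theorems in question are formulated for the
\emph{local model}
\begin{equation}\label{eq:local}
z_{t+1}=Bz_t+\varepsilon_t,\qquad B=(1-\delta)I+AD,
\end{equation}
which is \eqref{eq:model} with $g(z)$ replaced by $Dz$.

We treat $\delta$ and $g$ as given, which in the local model means $\delta$
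and $D$. \citet{V} does the same in the identification map (4.5) and in the
estimator of Section 5 there. Section \ref{sec:known} shows that the theorem
fails otherwise. The distribution of the shocks is unknown.

\subsection{Regularity conditions}

\begin{assumption}\label{ass}
The states and shocks have finite second moments, and for every $t$,
\[
E[\varepsilon_t]=0,\qquad E[\varepsilon_tz_t']=0,\qquad
E[\varepsilon_tg(z_t)']=0.
\]
\end{assumption}

This assumption is in force throughout. The moment conditions hold whenever
$\varepsilon_t$ is centered and independent of $z_t$. In the local model the
third follows from the second. The second is equation (5.3) of \citet{V}, and
it also underlies the Lyapunov equation (4.7) there.

We write $\Omega=E[\varepsilon_0\varepsilon_0']$. When the process is
stationary, we write $\Sigma=E[z_tz_t']$.

\section{Observational Equivalence}

\begin{definition}
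A matrix $\tilde A$ is \emph{equivalent} to $A$ if the model with matrix
$\tilde A$, and some initial state and shocks satisfying Assumption
\ref{ass}, generates a process with the same law as $\{z_t\}$. A feature of
$A$ is \emph{identified} if every equivalent matrix shares it.
\end{definition}

\begin{proposition}[Equal forecasts]\label{prop}
The matrix $\tilde A$ is equivalent to $A$ if and only if
\begin{equation}\label{eq:forecast}
(\tilde A-A)g(z_t)=0\quad\text{almost surely, for every }t.
\end{equation}
In that case both matrices generate the same process from the same shocks.
\end{proposition}

\begin{proof}
Put $\tilde\varepsilon_t=z_{t+1}-(1-\delta)z_t-\tilde Ag(z_t)$. The moment
$E[\tilde\varepsilon_tg(z_t)']$ depends only on the law of the process, so it
vanishes if $\tilde A$ is equivalent to $A$. Then
$\varepsilon_t-\tilde\varepsilon_t=(\tilde A-A)g(z_t)$ is orthogonal to
$g(z_t)$, hence to itself, and so is zero. Conversely, \eqref{eq:forecast}
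gives $\tilde\varepsilon_t=\varepsilon_t$.
\end{proof}

\section{Identification}

Theorem 4.2 of \citet{V} asserts that the eigenvalues of $A$ are identified in
the stationary local model when
\begin{enumerate}
\item[(H1)] $A$ has no repeated eigenvalue,
\item[(H2)] $D$ is nonsingular,
\item[(H3)] $\Sigma$ has no repeated eigenvalue,
\item[(H4)] $\Omega$ is diagonal.
\end{enumerate}
Theorem 4.3 there asserts that $A$ is identified up to similarity when (H2)
and (H3) hold, $\Omega$ is nonsingular, and $A$ is diagonalizable.

\subsection{Identification of the interaction matrix}

\begin{theorem}[Identification]\label{thm:main}
In the local model, every $\tilde A$ equivalent to $A$ satisfies
\begin{equation}\label{eq:key}
(\tilde A-A)D\Omega=0.
\end{equation}
In particular, if $D$ and $\Omega$ are nonsingular, then $A$ is identified,
and so are its eigenvalues.
\end{theorem}

\begin{proof}
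At $t=1$, equation \eqref{eq:forecast} reads
$(\tilde A-A)D(Bz_0+\varepsilon_0)=0$. Multiply on the right by
$\varepsilon_0'$ and take expectations, using $E[z_0\varepsilon_0']=0$.
\end{proof}

This proves Theorem 4.3 of \citet{V} in full, with equality in place of
similarity. It also proves Theorem 4.2 there in full if (H4) is understood to
mean uncorrelated shocks with positive variances. Neither (H1) nor (H3) is
needed.

For diagonal $\Omega$, equation \eqref{eq:key} says
$(\tilde A_{ij}-A_{ij})D_{jj}\Omega_{jj}=0$. The effects of unit $j$ on all
units are therefore identified as soon as $D_{jj}\ne0$ and unit $j$ receives a
shock of its own.

For comparison, the Yule--Walker route derives $E[z_{t+1}z_t']=B\Sigma$ and
the Lyapunov equation $\Sigma=B\Sigma B'+\Omega$. It deduces from the latter
that $\Sigma$ is positive definite, and then solves for $B$ and $A$. The proof
above rests on the same orthogonality. Using the shock as the test variable
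removes $\Sigma$, its equation and the positivity step.

\subsection{Spectral identification}

Hypothesis (H4) as printed allows zero variances. The next theorem covers
every $\Omega$, and both the local and the nonlinear model.

\begin{theorem}[Spectral identification]\label{thm:sharp}
Let $\{z_t\}$ be a stationary solution of \eqref{eq:model}, and let
$H=E[g(z_t)g(z_t)']$.
\begin{enumerate}
\item If $H$ is nonsingular, then $A$ is identified.
\item If $H$ is singular, then there are equivalent matrices arbitrarily
close to $A$ whose eigenvalues differ from those of $A$.
\end{enumerate}
In the local model under (H1)--(H4), the eigenvalues of $A$ are therefore
identified if and only if $\Sigma$ is nonsingular. This remains true if
competing models must also satisfy (H1)--(H4).
\end{theorem}

\begin{proof}
Multiplying \eqref{eq:forecast} by $g(z_t)'$ and taking expectations gives
$(\tilde A-A)H=0$, which proves part 1.

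For part 2, take a unit vector $v$ with $Hv=0$. Then
$E[(v'g(z_t))^2]=0$ for every $t$. By Proposition \ref{prop}, the matrix
$A+svv'$ is equivalent to $A$ for every real $s$. Its eigenvalues sum to
$\operatorname{tr}A+s$.

In the local model $H=D\Sigma D'$, so under (H2) the matrices $H$ and $\Sigma$
are singular together. The perturbation leaves $D$, $\Sigma$ and $\Omega$
unchanged. It preserves (H1) for small $s$, by continuity of the eigenvalues.
\end{proof}

\subsection{Non-identification with singular shocks}

The singular case occurs under (H1)--(H4), even when every unit fluctuates.
Let $(u_t)_{t\in\mathbb Z}$ be independent standard normal variables. Put
$y_t=\sum_{k\ge0}2^{-k}u_{t-1-k}$, so that $y_{t+1}=u_t+y_t/2$. Take
$\delta=1$, $D=I$, and
\[
z_t=\begin{pmatrix}u_t\\y_t\\y_t\end{pmatrix},\qquad
\varepsilon_t=\begin{pmatrix}u_{t+1}\\0\\0\end{pmatrix},\qquad
A_s=\begin{pmatrix}0&0&0\\1&\frac12+s&-s\\1&0&\frac12\end{pmatrix},
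\quad 0<s<\tfrac12 .
\]
The process is stationary and ergodic, and each shock is independent of the
past. For every $s$ we have $z_{t+1}=A_sz_t+\varepsilon_t$, with
\[
\Omega=\operatorname{diag}(1,0,0),\qquad
\Sigma=\begin{pmatrix}1&0&0\\0&4/3&4/3\\0&4/3&4/3\end{pmatrix}.
\]
The eigenvalues of $\Sigma$ are $0,1,8/3$, and those of $A_s$ are
$0,\frac12,\frac12+s$. These models are all stable, satisfy (H1)--(H4), and
generate one process, yet their spectra differ. Theorem 4.2 of \citet{V} is
thus false as literally stated.

\subsection{The role of the maintained information}\label{sec:known}

Other readings of the theorem fail even with nonsingular shocks. Take
$\delta=1$, $D=I$, independent $N(0,I)$ shocks, and
$A=\operatorname{diag}(1/2,1/3)$. Then $\Sigma=\operatorname{diag}(4/3,9/8)$,
and (H1)--(H4) hold. They also hold for each alternative below.
\begin{enumerate}
\item \emph{Only $\Sigma$ is observed.} The matrix $-A$ gives the same
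$\Sigma$ with the same $\Omega$. Hence $\Sigma$ does not determine the
eigenvalues of $B$, contrary to the first step of the printed proof. See
\citet{Liu} for what $\Sigma$ alone reveals about the graph.
\item \emph{The scale of $g$ is unknown.} For $f(z,\theta)=\theta z$, the
pairs $(A,\theta)$ and $(2A,\theta/2)$ generate the same process.
\item \emph{The parameter $\delta$ is unknown.} The pairs $(A,\delta)$ and
$(A+cI,\delta+c)$ generate the same process.
\end{enumerate}

On the other hand, once $\delta$ and $D$ are given and the law of the process
is observed, spectral dispersion is unnecessary. With $\delta=1$,
$D=\Omega=I$ and $0<b<1/n$, the complete network $A=b\mathbf1\mathbf1'$ has the
exchangeable covariance
\[
\Sigma=\sum_{k\ge0}A^{2k}=I+\frac{nb^2}{1-n^2b^2}\mathbf1\mathbf1'.
\]
It is nevertheless identified, by Theorem \ref{thm:main}. So the
non-identification claimed under exchangeability in Theorem 4.1 of \citet{V}
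does not hold for the law of the process. Likewise, distinct similar matrices
are never equivalent when $D$ and $\Omega$ are nonsingular, contrary to
Proposition 3.3 there.

\section{Nonlinear Case}

\subsection{Identification without linearization}

In this section we work with \eqref{eq:model} itself. We require
$\varepsilon_t$ to be independent of $z_t$, in the true model and in its
competitors.

\begin{theorem}[Monotone responses]\label{thm:mono}
Suppose
\begin{enumerate}
\item the coordinates of $\varepsilon_0$ are independent, with positive
variances,
\item each $g_j$ is strictly monotone, as is the case when the Jacobian of $g$
is nonsingular everywhere.
\end{enumerate}
Then $A$ is identified.
\end{theorem}

\begin{proof}
Write $z_1=m+e$, where $e=\varepsilon_0$ is independent of
$m=(1-\delta)z_0+Ag(z_0)$. Multiplying \eqref{eq:forecast} at $t=1$ by $e'$
and taking expectations gives $(\tilde A-A)K=0$, where
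$K_{ij}=E[g_i(m_i+e_i)e_j]$. For $i\ne j$, the centered variable $e_j$ is
independent of $(m_i,e_i)$, so $K_{ij}=0$. Since $E[g_j(m_j)e_j]=0$,
\[
K_{jj}=E\bigl[\bigl(g_j(m_j+e_j)-g_j(m_j)\bigr)e_j\bigr].
\]
The integrand has a fixed sign and vanishes only when $e_j=0$, so
$K_{jj}\neq0$. Thus $K$ is nonsingular and $\tilde A=A$.
\end{proof}

The sign argument is the one behind Chebyshev's association inequality. When
the shocks have full support, the standard regression argument needs no
knowledge of $g$ beyond its Jacobian at one point.

\begin{theorem}[Unknown responses]
Suppose $\varepsilon_0$ has support $\mathbb R^n$. Let $(A,g)$ and
$(\tilde A,\tilde g)$ generate the same law with the same $\delta$, and let
$g$ and $\tilde g$ have the same nonsingular Jacobian $D$ at $z^*$. Then
$\tilde A=A$.
\end{theorem}

\begin{proof}
By independence, $z_1=m+\varepsilon_0$ has support $\mathbb R^n$. Both $Ag(z)$
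and $\tilde A\tilde g(z)$ are continuous versions of
$E[z_2-(1-\delta)z_1\mid z_1=z]$, so they agree everywhere. Differentiating at
$z^*$ gives $AD=\tilde AD$.
\end{proof}

\subsection{Discussion}

The nonlinear model needs some hypothesis beyond (H1)--(H4), even with
positive variances. Take $\delta=1$ and $g_j(x)=\sin(\pi x)/\pi$. Let all shock
coordinates be independent, the $j$th being uniform on $\{-j,j\}$, and let
$z_0$ be an independent copy of a shock. Since $g$ vanishes on $\mathbb Z^n$,
we have $z_{t+1}=\varepsilon_t$ for every $A$, so all matrices are equivalent.
Yet $D=I$ at $z^*=0$, and $\Sigma=\Omega=\operatorname{diag}(1,4,\dots,n^2)$.
Failures of random excitation in nonlinear systems are known in control
theory; see \citet{MGDL}.

\section{Conclusion}

With the persistence parameter and the Jacobian given, identification in the
local network model follows from the identity $(\tilde A-A)D\Omega=0$. When
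$D$ and $\Omega$ are nonsingular, the law of the process determines every
link. For arbitrary shocks in a stationary model, the eigenvalues are
identified exactly when the whole matrix is. This happens exactly when the
responses $g_j(z_{t,j})$ are linearly independent random variables, whether or
not any eigenvalues coincide.

\end{document}
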